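# Sharp Low-Degree Hardness from State Designs for General and Adaptive Quantum Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gong, Haferkamp and Quek introduced a low-degree method for quantum data. Their main theorem concerns the hardness of distinguishing an approximate state 2-design from the maximally mixed state. It covers non-adaptive single-copy measurements with few ancillas, and it counts degree in readout bits. We strengthen it in three ways.

- A 2-design gives hardness for *every* non-adaptive sequence of POVMs, even when a whole readout counts as one variable. A $2t$-design does the same for joint measurements of $t$ copies.
- Hardness survives adaptivity in *every* round, if each measurement is a low-degree function of the earlier outcomes and the null outcome distributions stay fixed. A 2-design suffices when degree is counted in bits, and a 4-design when it is counted in copies.
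- For $p\ge4$, an $\epsilon$-approximate $p$-design on $n$ qubits is degree-$k$ hard under arbitrary adaptivity within blocks of $b$ copies whenever $k(b+\log n)\le c\min\{pn,\log(1/\epsilon)\}$. For $\epsilon\le(pn)^{-p}$ this is optimal up to the constant.

The copy-wise bounds discard an event of vanishing probability under the alternative. We show that this is unavoidable, and that the original theorem needs it too as soon as one ancilla is allowed.

## 1 Introduction

How much computational hardness follows from matching a few moments of the Haar measure? Suppose a learner receives $m=\mathrm{poly}(n)$ copies of an $n$-qubit state. The state is either maximally mixed or was drawn once from an ensemble $\mathcal E$. The learner measures the copies and must decide which from the readouts.

**Information-computation gaps.** If $\mathcal E$ consists of pure states with short descriptions, simple measurements produce enough information to decide. Extracting it may still be expensive. The low-degree method gives evidence for such a gap by ruling out tests that are low-degree polynomials of the readouts.

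**The design criterion.** The main theorem of Chen, Gong, Haferkamp and Quek [CGHQ, Theorem 1.1] asserts degree-$k$ hardness whenever $\mathcal E$ is a $2^{-\tilde\Omega(k\log n)}$-approximate 2-design. The measurements must be fixed in advance, act on one copy, and use at most about $n/11$ ancillas. Each monomial may read only $k$ bits.

For monomials that read $k$ whole outcomes, they assume a $k$-design. For adaptivity within blocks of $b$ copies, they assume a $2kb$-design. They leave general POVMs, full adaptivity and multi-copy measurements open. This leads to the question:

> *Which measurements does a design of constant order defeat, and up to what degree?*

### 1.1 Our contributions

Design error is relative error, as in [CGHQ]. Put
$$h=\min\{n,\log(1/\epsilon)\}.$$
A test has *copy-wise degree* $k$ if it is a sum of arbitrary functions of $k$ outcomes each. We call a problem *hard* if the low-degree advantage vanishes after an event of vanishing probability is removed from the alternative. This standard notion rules out weak separation in the original problem (Lemma 2.3). In the informal statements, $c>0$ may depend on the exponent in $m=\mathrm{poly}(n)$.

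**General measurements.** The 2-design hypothesis gives more than was known.

**Theorem 1.1 (Informal, see Theorem 6.4).** *If $k\log n\le ch$, an $\epsilon$-approximate 2-design is hard at copy-wise degree $k$ for all non-adaptive POVMs, with no limit on ancillas or outcomes. For joint measurements of $t\le\log n$ copies, the same holds for $2t$-designs, with a Haar-random state as the null.*

**Adaptivity in every round.** Call a map from earlier outcomes to a POVM a *degree-$r$ rule* if the entries of the POVM have degree at most $r$ in those outcomes. For example, a rule may inspect any $r$ earlier readouts and then choose any orthonormal basis. In each round the learner selects one of $R$ rules, using unlimited computation on the entire history. The null distribution of each outcome must not depend on the history, which is automatic for bases.

**Theorem 1.2 (Informal, see Theorem 7.2).** *If $(k+r)\log n+\log R\le ch$, an $\epsilon$-approximate 4-design is hard at copy-wise degree $k$ for all such strategies. If null readouts are uniform strings of polynomial length and degrees are counted in bits, a 2-design suffices and no event needs to be removed.*

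**The sharp tradeoff.** Each additional design order buys hardness against $\Omega(n/\log n)$ further degrees.

**Theorem 1.3 (Informal, see Theorems 7.3 and 7.5).** *Let $4\le p\le\mathrm{poly}(n)$. Allow arbitrary POVMs and arbitrary adaptivity within blocks of $b$ copies. An $\epsilon$-approximate $p$-design is hard for tests whose terms each read $k$ whole blocks, provided*
$$k(b+\log n)\le c\min\{pn,\log(1/\epsilon)\}.$$
*For $\epsilon\le(pn)^{-p}$, the statement fails if $c$ is replaced by a large constant.*

Taking a single block gives a statistical statement. Every exact $p$-design with $4\le p\le\mathrm{poly}(n)$ looks maximally mixed to $\Omega(pn)$ adaptive single-copy measurements, whatever the post-processing.

The table compares hypotheses for polylogarithmic $k,b,r$.

| Measurements | Unit of degree | [CGHQ] | This work |
|---|---|---|---|
| Non-adaptive bases | copies | $k$-design | 2-design |
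| Non-adaptive general POVMs | copies | open | 2-design |
| Adaptive within blocks | copies | $2kb$-design, error $2^{-\tilde\Omega(k^4b^2\log n)}$, bases | 4-design, error $2^{-O(k(b+\log n))}$, all POVMs |
| Degree-$r$ rules in every round | bits / copies | not covered | 2-design / 4-design |
| Non-adaptive, $t$ copies jointly | rounds | open | $2t$-design |

**Two corrections.** Two counterexamples explain the form of our statements.

First, without removing a rare event, [CGHQ, Theorem 1.1] fails for an exact 2-design, one ancilla and degree five (Proposition 6.5). Theorem 1.1 above repairs and extends it. Its ancilla-free case needs no repair and is contained in Theorem 1.2.

Second, unrestricted adaptivity *across* two blocks can break an exact design of any polynomial order with a degree-one test (Theorem 7.5(b)). So the second item of [CGHQ, Theorem 1.2] does not hold as stated, and some limit such as our bound on $R$ is needed.

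### Roadmap

Section 2 fixes definitions. Sections 3–5 discuss earlier work, the proof ideas and open questions. Section 6 treats non-adaptive measurements. Section 7 treats adaptivity and proves optimality. Section 8 gives applications.

## 2 Preliminaries

**Notation.** Logarithms are base two, $d=2^n$, and $(d)_j=d(d+1)\cdots(d+j-1)$. We identify a pure state with its projector. For a distribution $Q$, we write $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$ for the norm and inner product of real $L^2(Q)$. The parameters $m,k,b,t,R$ are positive integers, and $r\ge0$.

### 2.1 Quantum information basics

Let $\Pi_j$ project onto the symmetric subspace of $(\mathbb C^d)^{\otimes j}$, which has dimension $D_j=(d)_j/j!$. With $S_j$ permuting the tensor factors,
$$\sigma_j:=\mathbb E_{\rm Haar}\,\psi^{\otimes j}=\frac{\Pi_j}{D_j}=\frac1{(d)_j}\sum_{\pi\in S_j}\pi. \tag{1}$$

**Definition 2.1.** For $0\le\epsilon\le1$, an ensemble $\mathcal E$ of pure states is an *$\epsilon$-approximate $p$-design* if
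$$(1-\epsilon)\sigma_p\preceq\mathbb E_{\mathcal E}\,\psi^{\otimes p}\preceq(1+\epsilon)\sigma_p .$$

Partial traces give the same property at all lower orders. In [CGHQ] the two moment operators exchange roles, which changes an error $\epsilon\le1/2$ by at most a factor of two.

**Strategies.** A *$t$-copy strategy* has $m$ rounds. Round $i$ applies a POVM with finitely many outcomes to $t$ fresh copies and records the outcome $s_i$. The POVM may depend on $s_{<i}$.

Let $P_\psi$ be the law of the transcript $s$ when each round receives $\psi^{\otimes t}$. Let $P$ be the joint law of $\psi\sim\mathcal E$ and $s\sim P_\psi$. The null law $Q$ arises when each round receives $\sigma_t$. For $t=1$ this is the maximally mixed state. Corollary 8.2 relates the case $t>1$ to a single Haar-random state. Outcomes of null probability zero are impossible under every $P_\psi$, and we omit them.

### 2.2 Low-degree advantage

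A function of $s$ has *copy-wise degree* at most $k$ if it is a sum of functions that each depend on at most $k$ of the $s_i$. This is degree $(\infty,k)$ in [BBH+, CGHQ]. When outcomes are bit strings, *bit degree* is the ordinary polynomial degree, and it is at least the copy-wise degree. Both degrees are subadditive under products.

**Definition 2.2.** Let $V$ be a linear space of functions of $s$ that contains the constants. Its *advantage* and *trimmed advantage* are
$$\chi(V)=\sup_{f}\big|\mathbb E_Pf-\mathbb E_Qf\big|,\qquad \Delta(V)=\inf_G\sup_{f}\big|\mathbb E_P[f\mathbf 1_G]-\mathbb E_Qf\big|.$$
The suprema are over $f\in V$ with $\|f\|_Q\le1$, and $G$ ranges over events determined by $(\psi,s)$. A subscript $\le k$ means that $V$ consists of the functions of degree at most $k$.

This is a form of the conditional low-degree method of [BEH+, CGH+]. We record its usual consequences.

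**Lemma 2.3.** *Suppose $\Delta(V)<\delta<1$. Then there is an event of probability at least $1-\delta$ such that $P$, conditioned on it, has advantage at most $\delta/(1-\delta)$. Without any conditioning, every $f\in V$ satisfies*
$$|\mathbb E_Pf-\mathbb E_Qf|\le\frac{\delta\sqrt{\operatorname{Var}_Qf}+\sqrt{\delta\operatorname{Var}_Pf}}{1-\delta}.$$
*If $V$ contains all functions, the two transcript laws are within $\delta$ in total variation.*

*Proof.* Take $G$ for which the supremum is below $\delta$. The test $f=1$ gives $P(G)\ge1-\delta$. For the first two claims we may assume $\mathbb E_Qf=0$. The first follows on dividing by $P(G)$. The second follows from
$$\mathbb E_P[f\mathbf 1_G]=P(G)\,\mathbb E_Pf+\operatorname{Cov}_P(f,\mathbf 1_G).$$
For the third, every set $A$ of transcripts has $Q(A)-P(A)\le Q(A)-P(A\cap G)\le\delta$. ∎

We use two standard facts [OD, Chapters 8–11].

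- **Efron–Stein decomposition.** Under a product measure, each function is an orthogonal sum $g=\sum_Sg_S$, where $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them. If $g$ is a sum of functions of at most $\ell$ coordinates, then $g_S=0$ for $|S|>\ell$.
- **Hypercontractivity.** A polynomial $g$ of degree at most $\ell$ in independent standard Gaussians, or in independent uniform signs, satisfies $\|g\|_a\le(a-1)^{\ell/2}\|g\|_2$ for $a\ge2$.

## 3 Discussion and related work

### 3.1 Designs against restricted observers

Arunachalam, Havlíček and Schatzki [AHS] derive statistical query lower bounds from the small variance of observables over a 2-design. Lemma 6.1(b) is a multi-copy form of that estimate. Ghosh, Subramanian and Zhan [GSZ] show that 2-designs fool $\mathsf{QNC}^0$ circuits, and also $\mathsf{AC}^0\circ\mathsf{QNC}^0$ circuits with limited ancillas. Sun and Wang [SW] treat a class of $\mathsf{QAC}^0$ circuits.

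These results need only additive design error. Our copy-wise results permit measurements of any circuit complexity and do need relative error (Remark 6.6).

On the side of attacks, Dujmovic, Haferkamp and Poremba [DHP] construct additive-error unitary $p$-designs that can be distinguished efficiently with $O(pn)$ queries. Corollary 7.4 gives a lower bound on the same scale for every sufficiently accurate relative-error state design under single-copy measurements.

### 3.2 Tools from earlier work

The testing framework and the block model come from [CGHQ]. The expansion of the sample-wise advantage in pairwise overlaps is from Brennan et al. [BBH+]. Passing from Haar concentration to designs through moments goes back to Low [Low]. The first step of Lemma 6.3 is an $L^2$ version of a familiar property of block sources [CG]. Pointwise likelihood bounds like the one in Corollary 8.2 are used for purity testing in [CCHL, CGY].

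## 4 Overview of techniques

### 4.1 Non-adaptive measurements

The argument of [CGHQ] shows that a few qubits of a rotated state are nearly maximally mixed. That cannot hold for whole readouts, since a random pure state has a visibly non-uniform outcome distribution.

We use two other properties. Each *fixed* statistic of an outcome has almost its null mean. Also, the likelihood ratio of one outcome usually has bounded second moment $K$.

Now expose a test one outcome at a time. The drift in each round is a low-degree function of the past. By the first property, it is tiny when the past is drawn from the null. By the second, switching to the true past costs only a factor $m^{O(k)}$.

### 4.2 Adaptive measurements

Under adaptivity, the learner may steer towards a measurement with large $K$. A 4-design makes $K$ concentrate. For a degree-$r$ rule, $K$ is itself a function of degree $2r$ of the past. The same change of measure therefore controls the first round in which $K$ is large. The degree does not accumulate over rounds.

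To reach degrees beyond $n$, we compare the likelihood ratios of two independent states. Their overlap is close to one except with probability $2^{-\Omega(pn)}$ for an exact $p$-design. Trimming bounds the contribution of the exceptional pairs.

## 5 Outlook

**Design order.** Our adaptive copy-wise results use order four. We do not know whether order two suffices.

**Further sharpness.** The matching attacks concern single-copy measurements. We do not determine the optimal dependence on growing $t$, or whether higher design order improves Theorem 7.2.

**Running time.** Low-degree bounds remain evidence for computational hardness and do not prove it. Stabilizer states satisfy the hypothesis of Theorem 1.1 and can be learned by Gaussian elimination.

## 6 The framework for non-adaptive measurements

### 6.1 Warm-up: a single measurement

Fix a POVM $\{M_x\}$ on $t$ copies, with null law $q(x)=\operatorname{tr}(M_x\sigma_t)$. For a function $f$ of the outcome, define
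$$L_\psi(x)=\frac{\operatorname{tr}(M_x\psi^{\otimes t})}{q(x)},\qquad Z_f(\psi)=\langle f,L_\psi-1\rangle_q,\qquad K(\psi)=\|L_\psi\|_q^2,\qquad \mu=\mathbb E_{\rm Haar}K.$$

**Lemma 6.1 (Haar moments).** *For every POVM and every $f$:*

- *(a) $\mu\le4^t$;*
- *(b) $\mathbb E_{\rm Haar}Z_f^2\le4^td^{-1}\|f\|_q^2$;*
- *(c) $\operatorname{Var}_{\rm Haar}K\le4^{4t}d^{-1/2}$.*

*Proof.* Let $\tau_x=\Pi_tM_x\Pi_t/\operatorname{tr}(\Pi_tM_x)$. These are states on the symmetric subspace. They satisfy $\mathbb E_{x\sim q}\tau_x=\sigma_t$ and $L_\psi(x)=D_t\operatorname{tr}(\tau_x\psi^{\otimes t})$. By (1),
$$\mathbb E_{\rm Haar}\prod_{i=1}^jL_\psi(x_i)=\frac{\gamma_j}{(t!)^j}\sum_{\pi\in S_{jt}}\operatorname{tr}\big(\pi\,\tau_{x_1}\otimes\cdots\otimes\tau_{x_j}\big),\qquad\gamma_j=\frac{(d)_t^j}{(d)_{jt}}\le1. \tag{2}$$
A superscript $(l)$ will denote the marginal on $l$ copies.

Take $j=2$, and suppose $\pi$ moves exactly $l$ positions from the first group of $t$ to the second. Permutations within a group act trivially on $\tau_x$ and $\tau_y$, from either side. So we may replace $\pi$ by $l$ disjoint swaps between the groups, and its trace is $\operatorname{tr}(\tau_x^{(l)}\tau_y^{(l)})\in[0,1]$. Setting $x=y$ gives $\mu\le\binom{2t}t\le4^t$, which is (a).

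For (b), we may center $f$, since this preserves $Z_f$ and does not increase the norm. Multiply (2) by $f(x)f(y)$ and average over independent $x,y\sim q$. The terms with $l=0$ vanish. For $l\ge1$, the kernel $\operatorname{tr}(\tau_x^{(l)}\tau_y^{(l)})$ is symmetric and nonnegative. Its average over $y$ is $1/D_l\le1/d$. Since $|f(x)f(y)|\le(f(x)^2+f(y)^2)/2$, each trace contributes at most $\|f\|_q^2/d$. Summing gives (b).

For (c), apply (2) to
$$\mathbb E_{\rm Haar}K^2=\mathbb E_{x,y}\mathbb E_{\rm Haar}L_\psi(x)^2L_\psi(y)^2.$$
The permutations that preserve the set of the first $2t$ positions contribute $(\gamma_4/\gamma_2^2)\mu^2\le\mu^2$.

Fix any other $\pi$. Given $x,y$, independently draw unit vectors $v_1,v_2$ from the spectral decomposition of $\tau_x$, and $v_3,v_4$ from that of $\tau_y$. The averaged trace equals $\mathbb E\langle v|\pi|v\rangle$, where $v=v_1\otimes\cdots\otimes v_4$. Each $|v_i\rangle\langle v_i|$ has mean $\sigma_t$, and $(v_1,v_2)$ is independent of $(v_3,v_4)$.

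The number $\langle v|\pi|v\rangle$ is a contraction of eight unit tensors. Some $v_i$ with $i\le2$ shares $l\ge1$ indices with some $\bar v_{i'}$ with $i'\ge3$, where $i,i',l$ depend only on $\pi$. Contracting these two gives a tensor of squared Frobenius norm $\operatorname{tr}(v_i^{(l)}v_{i'}^{(l)})$. This has mean $\operatorname{tr}\sigma_l^2\le1/d$.

Absorb the other six tensors one at a time, each along all its shared indices. By Cauchy–Schwarz the norm never increases. Hence $\mathbb E|\langle v|\pi|v\rangle|\le d^{-1/2}$. Finally, $(4t)!/(t!)^4\le4^{4t}$. ∎

For even $a\ge2$, define
$$\eta_a=2(4a)^{2t}\big(d^{-1/4}+\epsilon^{1/a}\big).\qquad\text{In particular,}\quad\eta_2\le2^{8t-h/4}. \tag{3}$$

**Lemma 6.2 (Design moments).** *Let $\mathcal E$ be an $\epsilon$-approximate $p$-design, and let $a\ge2$ be even.*

- *(a) If $at\le p$, then $\mathbb E_{\mathcal E}Z_f^a\le\eta_a^a\|f\|_q^a$.*
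- *(b) If $2at\le p$, then $\mathbb E_{\mathcal E}(K-\mu)^a\le\eta_a^a$.*
- *(c) If $2t\le p$, then $\mathbb E_{\mathcal E}K\le2\cdot4^t$.*

*Proof.* The functions $Z_f$ and $K-\mu$ extend from the unit sphere of $\mathbb R^{2d}$ to homogeneous polynomials of degrees $2t$ and $4t$. A Gaussian vector has independent length and direction. The $L^a$ norm of a power of its length is at least the $L^2$ norm. So hypercontractivity also holds on the sphere for homogeneous polynomials. With $\zeta=(4a)^{2t}d^{-1/4}$, Lemma 6.1 gives
$$\|Z_f\|_{L^a({\rm Haar})}\le\zeta\|f\|_q,\qquad\|K-\mu\|_{L^a({\rm Haar})}\le\zeta.$$

A product $L_\psi(x_1)\cdots L_\psi(x_j)$ is the expectation of a positive semidefinite operator in $\psi^{\otimes jt}$. For $jt\le p$, its mean under $\mathcal E$ is therefore within relative error $\epsilon$ of its Haar mean. This proves (c).

For (a), center $f$ and expand $Z_f^a=\langle f,L_\psi\rangle_q^a$ into such products. Since $\langle|f|,L_\psi\rangle_q=\mathbb E_q|f|+Z_{|f|}$,
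$$\mathbb E_{\mathcal E}Z_f^a\le\mathbb E_{\rm Haar}Z_f^a+\epsilon\,\mathbb E_{\rm Haar}\langle|f|,L_\psi\rangle_q^a\le\big(\zeta^a+\epsilon(1+\zeta)^a\big)\|f\|_q^a.$$
For (b), the same expansion gives
$$\mathbb E_{\mathcal E}(K-\mu)^a\le\zeta^a+\epsilon\,\mathbb E_{\rm Haar}(K+\mu)^a\le\zeta^a+\epsilon(2\cdot4^t+\zeta)^a.$$
Both constants have $a$-th root at most $2\zeta+2\cdot4^t\epsilon^{1/a}\le\eta_a$. ∎

### 6.2 A change of measure for low-degree functions

Consider any strategy. Let $K_i=K_i(\psi,s_{<i})$ be the value of $K(\psi)$ for the POVM used in round $i$. For a threshold $B\ge1$, define
$$G_i=\{K_1\le B,\dots,K_i\le B\}, \tag{4}$$
and let $G_0$ be the sure event. Note that $G_i$ is determined by $(\psi,s_{<i})$.

**Lemma 6.3.** *Suppose $Q=q_1\otimes\cdots\otimes q_m$. The strategy may be adaptive. Let $g(\psi,s_{\le i})$ have copy-wise degree at most $\ell$ for each fixed $\psi$. Then*
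$$\mathbb E_P\big[|g|\mathbf 1_{G_i}\big]\le(2mB)^{\ell/2}\Big(\mathbb E_{\psi\sim\mathcal E}\|g(\psi,\cdot)\|_Q^2\Big)^{1/2}.$$

*Proof.* Fix $\psi$. Define a process $P'$ that follows $P_\psi$, except that it draws $s_j$ from $q_j$ whenever $K_j>B$. The two processes give the same probability to each history $s_{\le i}$ in $G_i$. Under $P'$, the conditional density of every $s_j$ with respect to $q_j$ has squared norm at most $B$.

We claim that any function $u\ge0$ of the coordinates in a set $S$ satisfies
$$\mathbb E_{P'}u\le B^{|S|/2}\|u\|_Q.$$
This is clear for $S=\varnothing$. Otherwise let $j=\max S$ and $u'=(\mathbb E_{s_j\sim q_j}u^2)^{1/2}$. Cauchy–Schwarz gives $\mathbb E_{P'}[u\mid s_{<j}]\le\sqrt B\,u'$. The function $u'$ depends only on $S\setminus\{j\}$ and has the same norm as $u$. The claim follows by induction.

Apply the claim to the absolute values of the Efron–Stein components of $g$:
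$$\mathbb E_{P'}|g|\le\sum_{|S|\le\ell}B^{|S|/2}\|g_S\|_Q\le\Big(\sum_{|S|\le\ell}B^{|S|}\Big)^{1/2}\|g\|_Q\le(2mB)^{\ell/2}\|g\|_Q.$$
Now average over $\psi$ and use Cauchy–Schwarz. ∎

### 6.3 2-designs imply copy-wise hardness for all POVMs

**Theorem 6.4.** *Let $\mathcal E$ be an $\epsilon$-approximate $2t$-design and let $0<\delta<1$. For every non-adaptive $t$-copy strategy, the copy-wise trimmed advantage satisfies*
$$\Delta_{\le k}\le\delta+m\eta_2\big(4^{t+1}m^2/\delta\big)^{k/2}.$$
*In particular, $\Delta_{\le k}\le2\delta$ whenever $k(t+\log(m/\delta))\le h/40$.*

*Proof.* Take $B=2\cdot4^tm/\delta$ and $G=G_m$. This event depends only on $\psi$. Lemma 6.2(c), Markov's inequality and a union bound give $P(G^c)\le\delta$.

Let $f$ have copy-wise degree at most $k$ and $\|f\|_Q\le1$. Put $F_i=\mathbb E_Q[f\mid s_{\le i}]$. Because $Q$ is a product, each $F_i$ has degree at most $k$ and norm at most one. The drift in round $i$ is
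$$g_i(\psi,s_{<i}):=\mathbb E_P[F_i-F_{i-1}\mid\psi,s_{<i}]=\sum_xF_i(s_{<i},x)\operatorname{tr}\big[M^i_x(\psi^{\otimes t}-\sigma_t)\big], \tag{5}$$
where $M^i$ is the POVM of that round.

For fixed $\psi$, the drift has degree at most $k$. For fixed $s_{<i}$, it equals $Z_{F_i(s_{<i},\cdot)}(\psi)$. So Lemma 6.2(a) gives $\mathbb E_\psi\|g_i\|_Q^2\le\eta_2^2$. By Lemma 6.3,
$$\big|\mathbb E_P[f\mathbf 1_G]-\mathbb E_Qf\big|\le P(G^c)|F_0|+\sum_i\mathbb E_P\big[|g_i|\mathbf 1_G\big]\le\delta+m\eta_2(2mB)^{k/2}.$$
The last assertion follows from (3). ∎

**Proposition 6.5 (Trimming is necessary).** *There are an exact 2-design and a non-adaptive single-copy projective measurement with one ancilla for which the bit-degree-five advantage is $\Omega(\sqrt d)$.*

*Proof.* Take a complete set of mutually unbiased bases that includes the computational basis. Its $d(d+1)$ vectors form an exact 2-design [KR]. Flip the ancilla if the system is in $|0^n\rangle$, then measure all qubits in the computational basis.

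Let $f$ be the product of the ancilla bits of five copies. Then $\mathbb E_Qf=d^{-5}$ and $\|f\|_Q=d^{-5/2}$. On the other hand, $\mathbb E_Pf\ge1/(d(d+1))$. ∎

The argument in [CGHQ, Appendix B.3] bounds orthonormal basis functions by one, which is not valid for a non-uniform null law. The test above is nonzero with vanishing probability under both hypotheses, so it does not yield a distinguisher.

**Remark 6.6 (Relative error is necessary).** The following is a variant of the subspace states in [GSZ]. For even $n$, identify the computational basis with $\mathbb F^2$, where $\mathbb F$ is the field of size $\sqrt d$. Take the flat superposition over a random non-vertical line, with independent uniform phases.

By formula (8) below, the second moment of this ensemble is within $O(d^{-1/2})$ of $\sigma_2$ in trace distance. Yet any three computational-basis outcomes are collinear. So a test of copy-wise degree three succeeds with probability $1-o(1)$.

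## 7 Frameworks for adaptive measurements

### 7.1 Low-degree adaptivity in every round

**Definition 7.1.** An *$(r,R)$-adaptive strategy* specifies, for each round $i$, a distribution $q_i$ and a list of $R$ rules. Rule $j$ assigns a POVM $\{M_x^{ij}(s_{<i})\}_x$ to every history, subject to two conditions.

1. $\operatorname{tr}(M_x^{ij}(s_{<i})\sigma_t)=q_i(x)$ for every history.
2. Every matrix entry of $M_x^{ij}$ has copy-wise degree at most $r$ in $s_{<i}$.

The index $j$ used in round $i$ is an arbitrary function of $s_{<i}$.

The first condition gives $Q=q_1\otimes\cdots\otimes q_m$. The second holds for every rule computed by a decision tree that queries $r$ whole outcomes. Chains of dependence may run through all $m$ rounds.

This model avoids the obstructions in [CGHQ, Section 7.5], which store a computation in the choices of bases and later read those choices. Here rules and tests take only outcomes as inputs.

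**Theorem 7.2.** *Consider an $(r,R)$-adaptive $t$-copy strategy.*

*(a) Suppose each $q_i$ is uniform on $\{0,1\}^w$ and the rules have bit degree at most $r$. For every $\epsilon$-approximate $2t$-design, the untrimmed bit-degree advantage satisfies*
$$\chi_{\le k}\le mR\,\eta_2\,(2mw)^{(k+r)/2}.$$

*(b) In general, for every $\epsilon$-approximate $4t$-design, the copy-wise trimmed advantage satisfies*
$$\Delta_{\le k}\le2mR\,\eta_2\,(2\cdot5^tm)^{(k+2r)/2}.$$
*This is $2^{-\Omega(h)}$ if $(k+r)(t+\log m)+\log R\le ch$, for a small absolute constant $c$.*

*Proof.* Fix a test $f$ of degree at most $k$ with $\|f\|_Q\le1$, and define $F_i$ as before. Let $g_{ij}$ be the right side of (5) with $M^{ij}(s_{<i})$ in place of $M^i$. For fixed $\psi$, it has degree at most $k+r$.

Lemma 6.2(a) applies separately to each fixed history. Averaging the history over $Q$ gives
$$\mathbb E_\psi\|g_{ij}\|_Q^2\le\eta_2^2. \tag{6}$$
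Whichever rule is selected, the drift in round $i$ is at most $\sum_j|g_{ij}|$ in absolute value.

For (a), there are at most $(2mw)^{k+r}$ Fourier characters of degree at most $k+r$. Cauchy–Schwarz therefore gives
$$\sup_s|g_{ij}(\psi,s)|\le(2mw)^{(k+r)/2}\|g_{ij}(\psi,\cdot)\|_Q.$$
Average over $\psi$, use (6), and sum over $i$ and $j$.

For (b), take $B=5^t$ and $G=G_m$. Let $K^{ij}$ and $\mu^{ij}$ be the values of $K$ and $\mu$ for the POVM $M^{ij}(s_{<i})$. In the formula
$$K^{ij}=\sum_x\frac{\big(\operatorname{tr}[M_x^{ij}(s_{<i})\psi^{\otimes t}]\big)^2}{q_i(x)},$$
the denominators do not depend on the history. So $K^{ij}$ and its Haar average $\mu^{ij}$ have degree at most $2r$. It follows that
$$g'_{ij}:=F_{i-1}\cdot(K^{ij}-\mu^{ij})$$
has degree at most $k+2r$. Since $F_{i-1}$ does not depend on $\psi$, Lemma 6.2(b) gives $\mathbb E_\psi\|g'_{ij}\|_Q^2\le\eta_2^2$.

Now telescope:
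$$f\mathbf 1_G-\mathbb E_Qf=\sum_{i=1}^m\Big[(F_i-F_{i-1})\mathbf 1_{G_i}-F_{i-1}\mathbf 1_{G_{i-1}\setminus G_i}\Big].$$
The event $G_i$ is determined by $(\psi,s_{<i})$. So in expectation we may replace $F_i-F_{i-1}$ by the drift.

On $G_{i-1}\setminus G_i$, the selected rule has $K^{ij}-\mu^{ij}\ge5^t-4^t\ge1$. Hence $|F_{i-1}|\le\sum_j|g'_{ij}|$ on that event. Together these facts give
$$\big|\mathbb E_P[f\mathbf 1_G]-\mathbb E_Qf\big|\le\sum_{i,j}\mathbb E_P\big[(|g_{ij}|+|g'_{ij}|)\mathbf 1_{G_{i-1}}\big].$$
By Lemma 6.3, each of the $2mR$ terms is at most $\eta_2(2mB)^{(k+2r)/2}$. ∎

### 7.2 Arbitrary adaptivity within blocks

Partition the rounds into fixed blocks of size at most $b$. Each POVM may depend arbitrarily on the earlier outcomes in its own block, with no condition on its null law. A test has *block degree* at most $k$ if it is a sum of functions of at most $k$ blocks. This includes all tests of copy-wise degree at most $k$.

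**Theorem 7.3.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal E$ be an $\epsilon$-approximate $p$-design with $p\ge4t$, and put $H=\min\{pn/t,\log(1/\epsilon)\}$. Suppose*
$$t\log p+\log m\le cn\qquad\text{and}\qquad k(bt+\log m)\le cH.$$
*Then every such $t$-copy strategy has block-degree trimmed advantage $\Delta_{\le k}\le2^{-ch}$.*

*Proof.* Take $B=5^t$ and $G=G_m$ as in (4). Fix an even $a\ge2$ with $2at\le p$, and fix $0<\theta\le1/(5m)$. We choose both at the end. Let $\psi,\phi$ be independent draws from $\mathcal E$.

**Step 1: one measurement.** Call $(\psi,\phi)$ *bad* for a POVM if $K(\psi)>B$, or $K(\phi)>B$, or $|\langle L_\psi,L_\phi\rangle_q-1|>\theta$. We have $\langle L_\psi,L_\phi\rangle_q-1=Z_{L_\phi}(\psi)$ and $\|L_\phi\|_q^2=K(\phi)$. By Lemma 6.2 and Markov's inequality, the pair is bad for a fixed POVM with probability at most
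$$2\eta_a^a+(\eta_a\sqrt B/\theta)^a\le\beta:=(3\eta_aB/\theta)^a.$$

**Step 2: one block.** Number the rounds of a block $J$ by $1,\dots,|J|$. Let $L^j_\psi$ be the likelihood ratio of the POVM chosen after $s_{<j}$. Define
$$W_i^\psi=\prod_{j\le i}L_\psi^j(s_j)\,\mathbf 1\{K_j(\psi,s_{<j})\le B\},\qquad W_0^\psi=1.$$
Successive conditioning gives $\mathbb E_Q(W_i^\psi)^2\le B^i$. Put
$$e_i(\psi,\phi)=\mathbb E_Q\big[W_{i-1}^\psi W_{i-1}^\phi\mathbf 1\{(\psi,\phi)\text{ is bad in round }i\}\big],$$
$$e_i'(\psi)=\mathbb E_Q\big[W_{i-1}^\psi\mathbf 1\{K_i(\psi,s_{<i})>B\}\big].$$
Once the history is fixed, so is the POVM of round $i$. Cauchy–Schwarz over $(\psi,\phi)$ for each history therefore gives
$$\mathbb E e_i\le\sqrt\beta\;\mathbb E_Q\mathbb E_\psi(W_{i-1}^\psi)^2\le B^{b-1}\sqrt\beta.$$
Likewise $\mathbb Ee_i'\le B^{b-1}\sqrt\beta$.

Call $(\psi,\phi)$ *typical* if $e_i(\psi,\phi)$, $e_i'(\psi)$ and $e_i'(\phi)$ are at most $\theta/B$ in every round of every block. By Markov's inequality, the pair is atypical with probability at most $3mB^b\sqrt\beta/\theta$. Also $P(G^c)\le mB^b\sqrt\beta$, because $e_i'(\psi)$ is the $P_\psi$-probability that the block first exceeds the threshold in round $i$.

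Write $W_J^\psi=W_{|J|}^\psi$, and set
$$y_J^\psi=\mathbb E_QW_J^\psi\in[0,1],\qquad\kappa_J=\operatorname{Cov}_Q(W_J^\psi,W_J^\phi).$$
Always $|\kappa_J|\le B^b$. We claim that typical pairs have $|\kappa_J|\le5|J|\theta$.

Let $u_i=\mathbb E_Q[W_i^\psi W_i^\phi]$. Given the history, round $i$ multiplies the product by a factor whose conditional mean lies in $[0,B]$. That mean is within $\theta$ of one unless the pair is bad. So for a typical pair,
$$|u_i-u_{i-1}|\le\theta u_{i-1}+Be_i\le\theta(u_{i-1}+1).$$
Since $u_0=1$ and $3m\theta\le1$, induction gives $|u_i-1|\le3i\theta$. Moreover $1-y_J^\psi=\sum_ie_i'(\psi)\le|J|\theta$, and the same holds for $\phi$. The claim follows from $\kappa_J=u_{|J|}-y_J^\psi y_J^\phi$.

**Step 3: all blocks.** The blocks are independent under $Q$ and under each $P_\psi$. Thus
$$\mathbb E_P[f\mathbf 1_G]=\langle f,\overline W\rangle_Q,\qquad\overline W=\mathbb E_\psi\prod_JW_J^\psi.$$
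For a set $S$ of blocks, the Efron–Stein component of $\overline W$ is
$$\overline W_S=\mathbb E_\psi\prod_{J\in S}(W_J^\psi-y_J^\psi)\prod_{J\notin S}y_J^\psi.$$
Therefore $\|\overline W_S\|_Q^2\le\mathbb E_{\psi,\phi}\prod_{J\in S}|\kappa_J|$. Treating typical and atypical pairs separately,
$$\begin{aligned}\Delta_{\le k}^2&\le P(G^c)^2+\sum_{1\le|S|\le k}\|\overline W_S\|_Q^2\\&\le mB^b\sqrt\beta+(e^{5m\theta}-1)+\frac{3mB^b\sqrt\beta}{\theta}(2mB^b)^k\\&\le10m\theta+2(2mB^b)^{k+1}\sqrt\beta/\theta.\end{aligned} \tag{7}$$

**Step 4: parameters.** Choose
$$a=2\max\{1,\lfloor H/(4n)\rfloor\},\qquad\theta=2^{-h/16}.$$
Then $2at\le p$ and $\epsilon^{1/a}\le2^{-h/2}$.

If $h<n$, then $H=h$ and $a=2$. If $h=n$, then $a\ge H/(4n)$. In both cases $ah\ge H/4$, and the hypotheses give
$$\log m\le ch,\qquad t\log(4a)\le3ch,\qquad h\ge1/c.$$
For small $c$ we therefore have $5m\theta\le1$ and
$$3\eta_aB/\theta\le12\cdot5^t(4a)^{2t}2^{-3h/16}\le2^{-h/8}.$$
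Hence $\sqrt\beta/\theta\le2^{-(a-1)h/16}\le2^{-H/128}$. Also $(2mB^b)^{k+1}\le2^{8cH}$. Since $H\ge h$, the right side of (7) is at most $2^{-2ch}$ when $c$ is small enough. ∎

**Corollary 7.4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal E$ be an $\epsilon$-approximate $p$-design with $4\le p\le2^{cn}$. For every adaptive single-copy strategy with $m\le c\min\{pn,\log(1/\epsilon)\}$ rounds, the transcript laws under $\mathcal E$ and under the maximally mixed state are within $2^{-ch}$ in total variation.*

*Proof.* Apply Theorem 7.3 with $t=k=1$ and a single block, decreasing $c$ as needed. Then use Lemma 2.3. ∎

### 7.3 No-go results beyond these bounds

In this subsection $t=1$, $H=\min\{pn,\log(1/\epsilon)\}$, and $n\to\infty$.

**Theorem 7.5.** *There is an absolute constant $C$ such that, for all $p\ge2$ and $0\le\epsilon\le(pn)^{-p}$, some $\epsilon$-approximate $p$-design has the following properties.*

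*(a) Let $k$ be even and $m\ge\max\{kb,(32k)^2\}$. If $k(b+\log m)\ge CH$, then computational-basis measurements, grouped into blocks of size $b$, have block-degree trimmed advantage $\Delta_{\le k}\ge1-o(1)$.*

*(b) Some $(0,R)$-adaptive strategy of basis measurements, with $m\le CH$ and $\log R\le CH$, has bit-degree trimmed advantage $\Delta_{\le1}\ge1/8-o(1)$. Only its last round is adaptive.*

Part (a) matches Theorem 7.3. With $b=1$ and $p=2$ or $p=4$, it also matches the range of $k$ in Theorems 6.4 and 7.2(b). Part (b) matches the range of $R$ in Theorem 7.2.

We use states $\sum_x\sqrt{\lambda_x}\,e^{\mathrm i\vartheta_x}|x\rangle$. The phases are independent and uniform, and the probability vector $\lambda$ is drawn from a law $\nu$. Let $\xi_\lambda(x)=1$ on the $d/2$ heaviest coordinates of $\lambda$, with ties broken in a fixed way, and let $\xi_\lambda(x)=-1$ elsewhere. Call $\lambda$ *biased* if $\sum_x\lambda_x\xi_\lambda(x)\ge1/2$.

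**Lemma 7.6.** *For $p$ and $\epsilon$ as in Theorem 7.5, there is a law $\nu$ with $N=2^{O(H)}$ atoms such that these states form an $\epsilon$-approximate $p$-design and $\lambda\sim\nu$ is biased with probability $1-o(1)$.*

*Proof.* In the occupation-number basis $\{|\alpha\rangle\}$ of the symmetric subspace,
$$\mathbb E_\vartheta\,\psi^{\otimes p}=\sum_{|\alpha|=p}\binom p\alpha\lambda^\alpha|\alpha\rangle\langle\alpha|. \tag{8}$$
The uniform law on the simplex gives the Haar ensemble. So it suffices to match the means of at most $d^p$ monomials $\lambda^\alpha$ to relative error $\epsilon$.

A uniform $\lambda$ is a normalized vector of independent exponential variables. By the law of large numbers, the mass of its heavier half tends in probability to $(1+\ln2)/2>3/4$. So it is biased with probability $1-o(1)$.

Suppose $H=pn$. Apply Carathéodory's theorem to the monomials and the indicator of being biased. This matches all their means exactly, using at most $d^p+2$ atoms.

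Otherwise $H=\log(1/\epsilon)\ge p\log(pn)$. Put $a=2pn$. Let $\nu$ be the empirical measure of
$$N=\lceil64a^{2p+1}/\epsilon^2\rceil=2^{O(H)}$$
independent uniform vectors. Under the uniform law, $\mathbb E\lambda^\alpha=\alpha!/(d)_{|\alpha|}$. So $X=\lambda^\alpha/\mathbb E\lambda^\alpha$ satisfies
$$\mathbb EX^a=\frac{(a\alpha)!}{(\alpha!)^a}\cdot\frac{(d)_p^a}{(d)_{ap}}\le a^{ap}.$$
Symmetrization, hypercontractivity for signs, and Minkowski's inequality give
$$\Big\|\frac1N\sum_{j=1}^NX_j-1\Big\|_a\le2\sqrt{a/N}\,a^p\le\epsilon/4.$$
Thus some monomial has relative error above $\epsilon$ with probability at most $d^p4^{-a}=o(1)$. By Markov's inequality, the fraction of unbiased atoms is $o(1)$ with probability $1-o(1)$. Some realization has both properties. ∎

*Proof of Theorem 7.5.* Use the ensemble of Lemma 7.6, and note that $H\ge\log n$. Given $\lambda$, computational-basis outcomes are independent samples from $\lambda$. For each atom, set
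$$Y_\lambda^{(\ell)}=\frac1\ell\sum_{i\le\ell}\xi_\lambda(s_i).$$
Under $Q$, this is an average of independent uniform signs. If the true atom $\lambda$ is biased, Hoeffding's inequality gives $Y_\lambda^{(\ell)}\ge1/4$ with probability at least $1-e^{-\ell/32}$.

(a) It suffices to find $f\ge0$ of block degree at most $k$ with $\|f\|_Q=o(1)$ and $P(f\ge1)=1-o(1)$. Indeed, if $P(G)$ is bounded away from zero, the test $f/\|f\|_Q$ makes the supremum in Definition 2.2 diverge. If $P(G)=o(1)$, the constant test makes it at least $1-o(1)$.

If $kb\ge CH/2$, take
$$f=\mathbf 1\Big\{\max_\lambda Y_\lambda^{(kb)}\ge1/4\Big\}.$$
It depends on $k$ blocks, and $\|f\|_Q^2\le Ne^{-kb/32}=o(1)$ for large $C$.

Otherwise $k\log m\ge CH/2$. Take $f=\sum_\lambda(4Y_\lambda^{(m)})^k$, which is nonnegative and has copy-wise degree at most $k$. Hypercontractivity gives
$$\|f\|_Q\le N(32k/m)^{k/2}\le Nm^{-k/4}=o(1).$$

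(b) First make $\ell=\Theta(H)$ computational-basis measurements. With a large enough constant, all $N$ averages are within $1/8$ of their means given the true atom, with probability $1-o(1)$. Let $\hat\lambda$ maximize $Y_\lambda^{(\ell)}$. With probability $1-o(1)$, the function $\xi_{\hat\lambda}$ has mean at least $1/4$ under the true atom.

In the last round, relabel the computational basis so that the first output bit encodes $\xi_{\hat\lambda}$. This selects one of at most $N$ fixed bases. Let $f=\pm1$ be that bit. Then $\mathbb E_Qf=0$ and $\mathbb E_Pf\ge1/4-o(1)$. For any $G$,
$$\mathbb E_Pf\le|\mathbb E_P[f\mathbf 1_G]|+P(G^c).$$
So either $f$ or the constant test achieves $1/8-o(1)$. ∎

## 8 Applications of the general framework

### 8.1 Random shallow circuits

Schuster, Haferkamp and Huang [SHH, Corollary 1] construct unitary $p$-designs of relative error $\epsilon$ from one-dimensional random circuits. For constant $p$, the depth is $O(\log(n/\epsilon))$. Applied to $|0^n\rangle$, these circuits give state designs in the sense of Definition 2.1.

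**Corollary 8.1.** *Fix $t$, and let $m=\mathrm{poly}(n)$ and $\log n\le\ell\le n$. There is an ensemble of one-dimensional random circuit states of depth $O(\ell)$ for which $\Delta_{\le k}=2^{-\Omega(\ell)}$ against the following $t$-copy strategies:*

- *all strategies adaptive within blocks of size $b$, if $k(b+\log n)\le c\ell$;*
- *all $(r,R)$-adaptive strategies, if $(k+r)\log n+\log R\le c\ell$.*

*Here $c>0$ depends only on $t$ and the exponent in $m$.*

*Proof.* Take $p=4t$ and $\epsilon=2^{-\ell}$ in Theorems 7.3 and 7.2(b). ∎

For the block model, depth $O(k(b+\log n))$ thus suffices. The corresponding single-copy statement in [CGHQ, Corollary 8.10] uses depth $\tilde O(k^4b^2\log n)$.

### 8.2 Testing a design against a Haar-random state

For $t\ge2$, the swap test separates every pure state from the maximally mixed state. The natural null is then one Haar-random state shared by all rounds. This is a mixture-versus-mixture problem of the kind proposed in [CGHQ, Section 5]. Let $P^{\rm H}$ denote the transcript law under this null.

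**Corollary 8.2.** *Suppose $(mt)^2\le d$, and the bound in Theorem 6.4, 7.2 or 7.3 is less than $\delta\le1/2$. Then every test $f$ covered by that theorem satisfies*
$$|\mathbb E_Pf-\mathbb E_{P^{\rm H}}f|\le O(\sqrt\delta)\Big(\sqrt{\operatorname{Var}_Pf}+\sqrt{\operatorname{Var}_{P^{\rm H}}f}\Big).$$

*Proof.* The Haar ensemble satisfies the same design hypothesis, so Lemma 2.3 applies to both $P$ and $P^{\rm H}$. It remains to show that $\operatorname{Var}_Qf\le e\operatorname{Var}_{P^{\rm H}}f$.

In Gaussian form, Bombieri's inequality [BBEM] states that
$$\mathbb E\prod_i|g_i(z)|^2\ge\prod_i\mathbb E|g_i(z)|^2$$
for homogeneous complex polynomials $g_i$ and a standard complex Gaussian vector $z\in\mathbb C^d$.

Fix a transcript $s$. For each POVM element $M$ along it, $\langle z^{\otimes t},Mz^{\otimes t}\rangle$ is a sum of terms $|g(z)|^2$. Since $\mathbb E\|z\|^{2j}=(d)_j$, we obtain
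$$P^{\rm H}(s)\ge\frac{(d)_t^m}{(d)_{mt}}\,Q(s)\ge e^{-(mt)^2/d}Q(s)\ge Q(s)/e.$$
The variance comparison follows. ∎
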